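# A Shortest-Vector Proof of the Key-Theorem for Non-Polyhedral Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Summary:** The key-theorem of Lehmann and Oettli, for convex cones $P,Q\subset\mathbb R^n$ with $Q$ and $Q-P$ closed, is proved by reading off a solution from the shortest vector of one closed set.

## 1. Introduction

By Tucker's key-theorem [1], every real matrix $B$ admits vectors $u,\eta$ with

$$Bu\ge 0,\quad B^T\eta=0,\quad \eta\ge 0,\quad Bu+\eta>0.$$

Lehmann and Oettli [2, theorem 2] replaced the range of $B$ and the nonnegative orthant by closed convex cones $P$ and $Q$ for which $Q-P$ is closed. Their proof is indirect. It separates the cone of all candidate solutions from the interior of $Q+Q^+$, computes the polars of both cones by the bipolar theorem and the rules for sums and intersections, and then shows that the separating vector vanishes. Berman and Tarsy [3] later proved a geometric version of Tucker's theorem for cones in $\mathbb C^n$. They also start from the calculus of polars; we have seen only the opening part of their note, so our detailed comparison is with [2]. In the polyhedral case one can add up solutions found for the individual coordinates, or eliminate variables and apply Gordan's theorem (see [4] for both methods).

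The proof below is direct. We take the shortest vector of a suitable set and write it as $x-q$ with $x\in P$, $q\in Q$. This $x$ is one half of the solution, and the definition of the set supplies the other half. No separation theorem, bipolar theorem, Farkas lemma or relative interior is invoked. The only existence principle needed is that a nonempty closed set in $\mathbb R^n$ has a point nearest to any given point.

The use of least-norm problems for theorems of the alternative is well established; see Dax [5]. Property iv) below is a part of Moreau's decomposition theorem [6], with its usual proof. The observation that $x-q\in Q$ and $q\in Q$ force $x\in Q$ is taken over from [2]. Our contribution is the choice of the set (4) and the resulting proof of theorem 2. We include the theorem of the alternative of [2] because it follows from the same prerequisites, but claim no novelty for that argument.

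## 2. Prerequisites

We work in $\mathbb R^n$ with the Euclidean norm $|\cdot|$. Interior and closure of a set $M$ are written $M^o$ and $\overline M$. A convex cone is a nonempty set containing all nonnegative linear combinations of its elements. For such a cone $R$ we put

$$R^+=\{d\mid d^Ty\ge 0\ \ \forall y\in R\},\qquad R^-=-R^+.$$

Both are convex cones. The following facts hold for convex cones $P,Q,R$.

i) $(P-Q)^+=-(P^-\cap Q^+)$. This is immediate from the definition, since $0\in P$ and $0\in Q$.

ii) $R^o+R\subset R^o$, since $R^o+y$ is an open subset of $R$ for each $y\in R$.

iii) $(Q+Q^+)^o\ne\emptyset$. Indeed, the cone $Q+Q^+$ contains $Q$ and its orthogonal complement. Hence it contains a basis of $\mathbb R^n$, and the sum of the basis vectors is an interior point.

iv) If $R$ is closed and $|g+d|\ge|g|$ for all $d\in R^+$, then $g\in R$.

To see this, let $r$ be a point of $R$ nearest to $g$, and put $d=r-g$. If $y\in R$ or $y=-r$, then $r+\lambda y\in R$ for $0<\lambda<1$. So $|d+\lambda y|^2\ge|d|^2$, and letting $\lambda\to0$ gives $d^Ty\ge0$. Thus $d\in R^+$ and $d^Tr\le 0$, whence

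$$|r|^2=|g+d|^2\ \ge\ |g|^2=|r-d|^2\ \ge\ |r|^2+|d|^2 .$$

Therefore $d=0$ and $g=r\in R$.

## 3. Theorems

**Theorem 1 (theorem of the alternative):** For convex cones $P,Q\subset\mathbb R^n$ with $Q^o\neq\emptyset$, either (1) or (2) is solvable, but not both:

$$x\in P,\quad x\in Q^o; \tag{1}$$

$$\xi\in P^-,\quad \xi\in Q^+,\quad \xi\ne0. \tag{2}$$

**Proof:** Solutions of both systems would give $x-\lambda\xi\in Q$ for small $\lambda>0$, and so $0\le\xi^Tx-\lambda|\xi|^2<0$. If (2) is unsolvable, then $R=\overline{P-Q}$ has $R^+=\{0\}$ by i), and $R=\mathbb R^n$ by iv). The open set $Q^o$ therefore contains a point $x-q$ with $x\in P$, $q\in Q$. By ii), $x$ solves (1). ∎

**Theorem 2 (key-theorem):** For convex cones $P,Q\subset\mathbb R^n$ such that $Q$ and $Q-P$ are closed, there exist $x,\xi$ with

$$x\in P\cap Q,\quad \xi\in P^-\cap Q^+,\quad x+\xi\in(Q+Q^+)^o. \tag{3}$$

**Proof:** Choose $e\in(Q+Q^+)^o$ by iii), and let $g$ be a shortest vector of

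$$M=\overline{\{\,e+\eta-\xi\mid \eta\in Q^+,\ \xi\in P^-\cap Q^+\}}. \tag{4}$$

Adding an element of $Q^+$ maps $M$ into itself, and by i) so does adding an element of $(P-Q)^+$. Neither operation can shorten $g$. Since $Q$ and $P-Q$ are closed, iv) gives $g\in Q$ and $g\in P-Q$. Write $g=x-q$ with $x\in P$, $q\in Q$. Then $x=g+q\in P\cap Q$.

Since $g\in M$, we have $g=e'+\eta-\xi$ with $\eta\in Q^+$, $\xi\in P^-\cap Q^+$, and $e'$ so close to $e$ that $e'\in(Q+Q^+)^o$. By ii),

$$x+\xi=e'+(q+\eta)\in(Q+Q^+)^o.\qquad ∎$$

This is the full statement of [2, theorem 2]. The further assumption made there, that $P$ is closed, has not been used. Nor has theorem 1.

## 4. Corollaries

Taking a subspace for $P$ leads back to the matrix form. Let $B$ be a real $n\times m$ matrix.

**Corollary 1:** If $Q\subset\mathbb R^n$ is a closed convex cone and $Q+B\mathbb R^m$ is closed, then there exist $u,\eta$ with

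$$Bu\in Q,\quad B^T\eta=0,\quad \eta\in Q^+,\quad Bu+\eta\in(Q+Q^+)^o.$$

**Proof:** Apply theorem 2 to $P=B\mathbb R^m$. Here $Q-P=Q+B\mathbb R^m$ and $P^-=\{\eta\mid B^T\eta=0\}$. ∎

**Corollary 2 (Tucker [1]):** There exist $u,\eta$ with $Bu\ge0$, $B^T\eta=0$, $\eta\ge0$ and $Bu+\eta>0$.

**Proof:** In corollary 1 take $Q=\mathbb R^n_+$, so that $Q^+=Q+Q^+=\mathbb R^n_+$. The cone $Q+B\mathbb R^m$ is finitely generated, and finitely generated convex cones are closed [7, theorem 19.1]. ∎
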